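# The Cost of Waiting in Collaborative Bandits: Tight Bounds on the Burn-in of Optimal Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the weighted collaborative bandit model, each of $M$ agents is scored by a weighted average of the rewards of all agents. Shidani and Vakili (2024) obtained the order optimal regret $O(c^*\log T)$ for all horizons beyond a threshold $T_0$. We determine how far this threshold can be lowered. For a fixed number of arms and gaps at least $M^{-3}$, the best possible $\log T_0$ is of order $M$ for general weights, $\sqrt{M/\log\log M}$ for doubly stochastic weights, and $M^{1/7}$ for symmetric weights. At polynomial horizons, the regret of every algorithm exceeds $c^*$ by these factors on some instance, even with unlimited communication. The cause is a cost that $c^*$ omits: an agent keeps playing while it waits for the samples of others. We introduce a second complexity term for this cost and give an algorithm that matches the lower bounds.

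## 1. Introduction

Asymptotic lower bounds for bandits count how often each suboptimal arm must be played and charge each play its gap. They do not record when the plays take place. For a single agent this is natural, because the time spent learning is also the time spent collecting the samples that are charged.

The collaborative model of Réda et al. (2022), which extends the personalized federated bandits of Shi et al. (2021), separates these two things. An agent observes its own *local* rewards, but its regret is measured on *mixed* rewards, which are weighted averages over all agents. The samples it needs are thus collected by others, at a rate of one per agent per step. The asymptotic complexity $c^*$ charges a sample once, to the agent that collects it. Meanwhile, every agent that depends on this sample must act without it.

The cost of this waiting does not grow with the horizon, so an asymptotic analysis does not see it. We show that it can dominate the regret for exponentially long.

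### 1.1 Related Work and Contribution

Réda et al. (2022) proved the asymptotic lower bound $c^*\log T$ and left a matching algorithm open. Shidani and Vakili (2024) answered with the algorithm CExp², whose regret is $O(c^*\log T)$ with an absolute constant once $T\ge T_0$. Their analysis needs $T_0\ge\exp(\exp(2/\Delta_{\min}))$, where $\Delta_{\min}$ is the smallest gap. It charges the plays prescribed by an allocation, and does not account for agents that complete their share early. To our knowledge, no earlier work gives a lower bound on the burn-in $T_0$.

For three classes of weight matrices, we identify the following rates.

| Class of weight matrices | Rate $\beta(M)$ |
|---|---|
| General | $M$ |
| Doubly stochastic | $\sqrt{M/\log\log M}$ |
| Symmetric | $M^{1/7}$ |

Our main result is that, in each class and at every horizon $T\ge M^4$, every algorithm has regret $\Omega(\beta(M)c^*)$ on some instance. A guarantee of the form $O(c^*\log T)$ therefore requires $T_0\ge\exp(\Omega(\beta(M)))$. The general case comes from a simple example in which everyone depends on one agent. In the other two classes all agents have the same total influence, and the hard instances need gaps on several scales.

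All three rates are tight up to constants, including the $\log\log M$ factor. To show this, we give one algorithm whose regret is controlled, for every weight matrix, by $c^*\log T$ and an explicit waiting term $h^*$. We then prove $h^*=O(\beta(M)c^*)$ in each class. The burn-in of this algorithm is quasi-polynomial in $1/\Delta_{\min}$, instead of doubly exponential.

### 1.2 Paper Structure

Section 2 defines the model and the two complexity terms. Section 3 states the lower bound, the algorithm and its guarantees. Section 4 proves the theorems. Appendix A discusses other related work, and the remaining appendices prove the lemmas.

## 2. Problem formulation

There are $K\ge2$ arms and $M$ agents. At every step $t\in[T]$, each agent $n$ plays one arm $\pi_n(t)$ and observes a local reward. Local rewards are independent across arms, agents and steps. Those of arm $k$ at agent $n$ have a fixed $1$-sub-Gaussian law with mean $\mu_{k,n}\in[0,1]$.

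The weight matrix $W=(w_{n,m})$ is nonnegative and its columns sum to one. Both $W$ and $T$ are known. The mixed mean of arm $k$ for agent $m$ is $\mu'_{k,m}=\sum_n w_{n,m}\mu_{k,n}$, and its maximizer $k_m^*$ is assumed unique. We write

$$\Delta_{k,m}=\mu'_{k_m^*,m}-\mu'_{k,m},\qquad \delta_m=\min_{k\ne k_m^*}\Delta_{k,m},\qquad \tilde\Delta_{k,m}=\max\{\Delta_{k,m},\delta_m\},$$

and $\Delta_{\min}=\min_m\delta_m$. The regret is

$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\sum_{m=1}^M\Delta_{\pi_m(t),m}.$$

Agents communicate through a server. Our lower bounds allow them to share every observation immediately. Throughout, $C$ and $c_0$ are positive absolute constants, and $C$ may change from line to line.

### 2.1 Regret Lower Bound

The complexity term of Réda et al. (2022) is

$$c^*=\inf_{q>0}\ \sum_{m}\sum_{k\ne k_m^*}q_{k,m}\Delta_{k,m}\quad\text{subject to}\quad\sum_{n:\,k_n^*\ne k}\frac{w_{n,m}^2}{q_{k,n}}\le\frac{\tilde\Delta_{k,m}^2}{2}\quad\forall k,m.\tag{1}$$

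They show that uniformly efficient algorithms have $\liminf_T\mathcal R(T)/\log T\ge c^*$ for unit-variance Gaussian rewards. The next lemma is a version of their relaxation of (1). Appendix B includes a proof.

**Lemma 1.** *We have $c^*\ge1/(2\Delta_{\min})$. Moreover, there is a positive array $q^*$ such that*

$$\sum_n\frac{w_{n,m}^2}{q^*_{k,n}}\le\tilde\Delta_{k,m}^2\quad\forall k,m,\qquad\sum_{k,m}q^*_{k,m}\tilde\Delta_{k,m}\le3c^*.$$

**Definition 2.** *An algorithm has burn-in $T_0$ with constant $A$ on a set of instances if, on each of them,*

$$\mathcal R(T)\le A\big(c^*\log T+MK\sqrt{\log T}\big)\qquad\text{for all }T\ge T_0.$$

The second term is the cost of the initial exploration of CExp². We allow it in order to exclude a trivial obstruction: the first step alone can cost order $M$ when $c^*=O(1)$. The additive term $(\Delta_{\max}^2/\Delta_{\min})(\log\log T)^4$ of Shidani and Vakili (2024), where $\Delta_{\max}\le1$ is the largest gap, is $O(c^*\log T)$ by Lemma 1. It is therefore also covered.

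We define the *waiting complexity* by

$$h^*=\sum_{m}\frac{\nu_m^2}{\delta_m},\qquad\text{where }\ \nu_m^2=\sum_nw_{n,m}^2\in[1/M,1].$$

Even if all agents sample at full speed, agent $m$ needs about $\nu_m^2/\delta_m^2$ steps to order its two best arms. Until then it loses about $\delta_m$ per step.

### 2.2 Confidence Intervals

Our estimates use fresh samples, whose numbers are fixed before they are drawn. If $\bar X_{k,n}$ averages $N_{k,n}$ such samples, then, given the past, $\sum_nw_{n,m}\bar X_{k,n}-\mu'_{k,m}$ is sub-Gaussian with variance proxy $\sum_nw_{n,m}^2/N_{k,n}$.

For centered sub-Gaussian variables $Z_1,\dots,Z_K$ with variance proxy $s^2$, we use the standard bounds

$$\mathbb P(|Z_k|>x)\le2e^{-x^2/(2s^2)},\qquad\mathbb E\max_k|Z_k|^p\le C(s^2\log K)^{p/2}\quad(p=1,3).\tag{2}$$

## 3. The Cost of Waiting: A Lower Bound and a Matching Algorithm

In the statements below, $\mathcal W$ is one of the three classes in the table and $\beta(M)$ is its rate.

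### 3.1 A Finite-Time Lower Bound

**Theorem 3.** *Let $M\ge16K$. There are a matrix $W\in\mathcal W$ and a finite family of unit-variance Gaussian instances, all with $M^{-3}\le\Delta_{\min}\le M^{-2}$, with the following property. For every $T\ge M^4$ and every algorithm, some instance of the family satisfies*

$$\mathcal R(T)\ge c_0\,\beta(M)\,c^*.$$

The algorithm may know the family and need not be uniformly efficient.

### 3.2 Description of the PExp² Algorithm

Our algorithm, *paced double exploration* (PExp²), keeps the three phases of CExp². The main change is that every allocation has a deadline, and must deliver nearly the precision that full-speed sampling would deliver by then.

**Blocks.** Each agent $m$ has a *leader* $\hat k_m$ and *prices* $\kappa_{k,m}\ge0$, with $\kappa_{\hat k_m,m}=0$. Given an integer $t\ge1$ and targets $v_{k,m}\in(0,\infty]$, the procedure $\mathrm{Block}(t,v)$ solves the convex program

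$$\min_{z\in[1,t]^{K\times M}}\ \sum_{k,n}\kappa_{k,n}z_{k,n}\quad\text{subject to}\quad\sum_n\frac{w_{n,m}^2}{z_{k,n}}\le v_{k,m}+\frac{\nu_m^2}{t}\quad\forall k,m.\tag{3}$$

The program is feasible, since $z\equiv t$ satisfies the constraints. The block lasts $Kt$ steps. Agent $n$ plays each arm $k$ for $\lceil z_{k,n}\rceil$ steps, with sample mean $\bar X_{k,n}$, and plays its leader in the remaining steps. The server then computes $Y_{k,m}=\sum_nw_{n,m}\bar X_{k,n}$.

**Paced Elimination.** The subroutine $\mathrm{PE}(H)$ runs for $H\ge2$ steps. Put

$$\ell=3\log(2MKH),\qquad r_{m,j}=2\nu_m\sqrt{\ell/2^j}.$$

Start with active sets $A_m=[K]$, zero prices and arbitrary leaders. For $j=0,1,\dots$, do the following.

1. Run $\mathrm{Block}(2^j,v)$, where $v_{k,m}=\nu_m^2/2^j$ for $k\in A_m$ and $v_{k,m}=\infty$ otherwise.
2. For each $m$ with $A_m\ne\emptyset$, choose $\hat k_m\in\arg\max_{k\in A_m}Y_{k,m}$ and set $\kappa_{k,m}=Y_{\hat k_m,m}-Y_{k,m}$ for $k\in A_m$. All other prices and leaders are unchanged.
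3. *Eliminate* from $A_m$ the arms with $\kappa_{k,m}>4r_{m,j}$. If only the leader remains, set $A_m=\emptyset$.

Once all active sets are empty, the agents play their leaders. A block cut short by the time limit causes no update.

> **Algorithm 1: PExp².**
>
> **Initial Exploration.** Run $\mathrm{PE}(H)$ with $H=\lceil\exp(\sqrt{\log T})\rceil$. If an active set is still nonempty, switch.
>
> **Guided Exploration.** Set $g_{k,m}=\kappa_{k,m}$ for $k\ne\hat k_m$, and $g_{\hat k_m,m}=\min_{k\ne\hat k_m}\kappa_{k,m}$. Let $L=256\log(2MKT)$. Run $\mathrm{Block}(t,v)$ with $v_{k,m}=g_{k,m}^2/L$ and $t=\lceil L/\min_{k,m}g_{k,m}^2\rceil$.
>
> **Exploitation/Switch.** If $Y_{\hat k_m,m}-Y_{k,m}\ge g_{k,m}/4$ for all $m$ and all $k\ne\hat k_m$, play the leaders until time $T$. Otherwise switch.
>
> To *switch* is to discard all data and run $\mathrm{PE}(T)$. All play stops at time $T$.

**Theorem 4.** *For every weight matrix and every instance, the following hold.*

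*(a) For every $H\ge2$, the regret of $\mathrm{PE}(H)$ is at most*

$$C\big[(c^*\log(MKH)+MK)\log H+h^*K\log K\big].$$

*(b) If $\log T\ge900\log^2(MK/\Delta_{\min})$, then PExp² satisfies*

$$\mathcal R(T)\le C\big[c^*\log T+h^*K\log K+MK\sqrt{\log T}\big].$$

### 3.3 The Optimal Burn-in

**Theorem 5.** *If $M\ge16$ and $W\in\mathcal W$, then every instance satisfies $h^*\le C\beta(M)c^*$. For the weights $W=\alpha I+\frac{1-\alpha}{M}\mathbf 1\mathbf 1^\top$ of Shi et al. (2021), with $\alpha\in[0,1]$, every instance satisfies $h^*\le6c^*$.*

**Corollary 6.** *Fix $K$, and fix $A$ larger than a suitable absolute constant. On the instances with $W\in\mathcal W$ and $\Delta_{\min}\ge M^{-3}$, the smallest burn-in achievable with constant $A$ is*

$$T_0=\exp\big(\Theta(\beta(M))\big)\qquad\text{as }M\to\infty.$$

*Proof.* By Theorems 4(b) and 5, it suffices to have $\log T_0\ge\beta(M)K\log K+900\log^2(M^4K)$.

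Conversely, the instances of Theorem 3 have $c^*\ge M^2/2\ge MK$ by Lemma 1. At $T=\max\{T_0,M^4\}$, Theorem 3 and Definition 2 give $c_0\beta(M)\le2A\log T$. Since $\log M=o(\beta(M))$, the claim follows. ∎

Theorem 3 is also tight at polynomial horizons. For fixed $K$, $T=M^{O(1)}$ and $\Delta_{\min}\le1/M$, Theorems 4(a) and 5 show that $\mathrm{PE}(T)$ has regret $O(\beta(M)c^*)$.

## 4. Analysis

### 4.1 Proof of Theorem 3

The statistical ingredient is an argument in the style of Assouad (1983), proved in Appendix C.

**Lemma 7.** *Consider a finite family of unit-variance Gaussian instances with a common $W$, and a set $F$ of agents. Suppose that for each $m\in F$ the family can be partitioned into pairs such that, within each pair:*

- *agent $m$ has different optimal arms, and $\delta_m\ge\Delta$ in both instances;*
- *the two matrices of local means are at Frobenius distance at most $2b$.*

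*If $T\ge1/(4b^2)$, then every algorithm has regret at least $|F|\Delta/(16b^2)$ on average over the family.*

For two arms, the optimal arm of agent $m$ can be reversed, keeping its gap, by moving one arm's means a distance $2\delta_m/\nu_m$ along column $m$ of $W$. The lemma then gives $\nu_m^2/(16\delta_m)$, which is one summand of $h^*$ up to a constant. The task is to force many such summands at once while keeping $c^*$ small.

**Common Setup.** Let $b=M^{-2}$. Set $\mu_{1,n}=\frac12+\theta_n$, $\mu_{2,n}=\frac12$, and $\mu_{k,n}=0$ for $k\ge3$, where $|\theta_n|\le\frac12$. Then $\delta_m=|\sum_nw_{n,m}\theta_n|$.

Each construction has *hubs* and a set $F$ of *followers*. Hub $i$ has $\theta_i=\sigma_ib$, and the family consists of all choices of signs $\sigma_i\in\{-1,1\}$. Each follower is assigned one hub $i$ and satisfies $\sum_nw_{n,m}\theta_n=\sigma_i\eta b$, for a common $\eta>0$. For this follower, pair the instances that differ only in $\sigma_i$. By Lemma 7, some instance has

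$$\mathcal R(T)\ge\frac{|F|\,\eta}{16b}.\tag{4}$$

If a construction leaves $u\ge1$ agents unused, they put uniform weight on their own group and have $\theta_n=b$. This preserves symmetry and double stochasticity.

To bound $c^*$, we give positive numbers $q_n$ for the agents in use such that $\sum_nw_{n,m}^2/q_n\le\delta_m^2$ for each agent $m$ in use. In (1), allocate $2q_n$ to arms 1 and 2 for these agents, and $2/(ub^2)$ for the unused agents. Allocate $8$ to each arm $k\ge3$, whose gap lies in $[\frac12,1]$. This is feasible. As $8MK\le1/b$, we obtain

$$c^*\le2\sum_nq_n\delta_n+\frac3b.\tag{5}$$

**General Weights.** Agent 1 is the only hub, and $w_{1,m}=1$ for all $m$. Set $\theta_n=0$ for $n\ne1$. All agents are followers, with $\eta=1$ and $\delta_m=b$. Take $q_1=b^{-2}$ and $q_n=b^{-2}/M$ otherwise. Then (5) gives $c^*\le7/b$, and (4) gives $\mathcal R(T)\ge Mc^*/112$.

**Doubly Stochastic Weights.** We give every follower a private hub, and make the hubs' samples cheap by giving the hubs very small gaps. Double stochasticity forces the weight placed on the hubs to return to the followers. A direct return would make the followers sample to the hubs' precision, which is expensive. We therefore return the weight through layers whose gaps grow doubly exponentially.

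Let $D=\lfloor\log_2\log_2M\rfloor$ and $N=\lfloor M/(D+1)\rfloor$. Take disjoint layers $V_0,\dots,V_D$ of size $N$, and write $V_{D+1}=V_0$. The followers form $V_0$ and the hubs form $V_1$. Each follower puts weight one on a distinct hub. For $1\le l\le D$, each agent of $V_l$ puts uniform weight on $V_{l+1}$. Every row and every column of $W$ sums to one.

Define

$$x_l=2^{2^l+l},\qquad\gamma_l=x_lb/\sqrt N,$$

and set $\theta_n=\gamma_l$ on $V_{l+1}$ for $1\le l\le D$. Since $x_D\le M\log_2M$, all $|\theta_n|\le\frac12$. The gaps are $b$ on $V_0$ and $\gamma_l$ on $V_l$ for $1\le l\le D$.

Take $q_n=b^{-2}$ on $V_1$, and $q_n=1/(N\gamma_l^2)$ on $V_{l+1}$ for $1\le l\le D$. Every constraint holds with equality. We have $x_1=8$ and $x_{l+1}/x_l^2=2^{1-l}$. Also $x_{D+1}\ge M$, so $b\le\gamma_{D+1}$. Therefore

$$\sum_nq_n\delta_n\le\frac{N\gamma_1}{b^2}+\sum_{l=1}^D\frac{\gamma_{l+1}}{\gamma_l^2}=\frac{\sqrt N}{b}\Big(8+\sum_{l=1}^D2^{1-l}\Big)\le\frac{10\sqrt N}{b}.$$

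Thus $c^*\le23\sqrt N/b$. With $|F|=N$ and $\eta=1$, (4) gives $\mathcal R(T)\ge\sqrt N\,c^*/368$, and $N$ is of order $M/\log\log M$.

**Symmetric Weights.** Now a hub depends on each follower as much as the follower depends on it. A large gap makes the hub's own samples expensive, while a small gap forces its followers to sample heavily. The parameters below balance these two costs.

Let $s=\lfloor(M/4)^{1/7}\rfloor$ and $\eta=s^{-3}$. Take $2s^4$ hubs, each with $s^3$ followers of its own, so that $|F|=2s^7$. Put weight $\eta$ in both directions between a hub and each of its followers. Put weight $(1-\eta)/|F|$ between any two followers, including each follower and itself. The matrix is symmetric and its columns sum to one.

Set $\theta_n=b/s$ for the followers of half of the hubs, and $\theta_n=-b/s$ for the other followers. These values average to zero. Hence followers have gap $\eta b$ and hubs have gap $b/s$.

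Take $q_n=2/b^2$ for hubs and $q_n=1/(sb^2)$ for followers. The constraints of a follower and of a hub hold because, respectively,

$$\frac{\eta^2b^2}{2}+\frac{(1-\eta)^2sb^2}{2s^7}\le\eta^2b^2,\qquad s^3\eta^2\cdot sb^2=\frac{b^2}{s^2}.$$

The hubs contribute $4s^3/b$ to $\sum_nq_n\delta_n$, and the followers contribute $2s^3/b$. Thus $c^*\le15s^3/b$. By (4), $\mathcal R(T)\ge s^4/(8b)\ge s\,c^*/120$.

In all three constructions $b/M\le\Delta_{\min}\le b$. This completes the proof. ∎

Zero weights are not essential to the lower bound. Replacing $W$ by $(1-\varepsilon)W+\varepsilon\mathbf 1\mathbf 1^\top/M$ preserves its class. For small $\varepsilon$, the optimal arms are unchanged, the gaps change by at most a factor two, and $2q$ satisfies the constraints. Only the constants are affected.

### 4.2 Proof of Theorem 5

Let $q_n=\max_kq^*_{k,n}$ and $c=\sum_nq_n\delta_n$. By Lemma 1, $c\le3c^*$ and $\sum_nw_{n,m}^2/q_n\le\delta_m^2$ for all $m$. Replace $\delta$ by $c\delta$ and $q$ by $q/c^2$. It then suffices to bound

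$$h=\frac{h^*}{c}=\sum_{n,m}\frac{w_{n,m}^2}{\delta_m}$$

under the conditions

$$\sum_nq_n\delta_n=1,\qquad\sum_np_{n,m}\le1\quad\forall m,\qquad\text{where }\ p_{n,m}=\frac{w_{n,m}^2}{q_n\delta_m^2}.$$

For an agent $m$ with the smallest gap, Cauchy–Schwarz gives $1=(\sum_nw_{n,m})^2\le\delta_m^2\sum_nq_n\le\delta_m$. Hence all $\delta_m\ge1$, and $\sum_nq_n\le1$. Since $p_{n,m}\le1$, the contribution of a pair $(n,m)$ to $h$ satisfies

$$\frac{w_{n,m}^2}{\delta_m}=q_n\delta_m\,p_{n,m}\qquad\text{and}\qquad\frac{w_{n,m}^2}{\delta_m}\le w_{n,m}\sqrt{q_n}.\tag{6}$$

**General and Personalized Weights.** We always have $h\le\sum_m\nu_m^2\le M$. For the weights of Shi et al. (2021), $\nu_m^2\le w_{m,m}^2+1/M$. By (6), $h\le\sum_m(q_m\delta_m+1/M)=2$.

**Doubly Stochastic Weights.** Since $h\le M$, we may assume that $M$ exceeds an absolute constant. Every pair $(n,m)$ belongs to at least one of the following four groups, which we bound using (6) and $\sum_mw_{n,m}=1$.

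1. Pairs with $q_n\le M^{-5/6}$ and $\delta_m\le M^{1/4}$ contribute at most $M^{-7/12}\sum_{n,m}p_{n,m}\le M^{5/12}$.
2. Pairs with $q_n>M^{-5/6}$ contribute at most $\sum_{n:\,q_n>M^{-5/6}}\sqrt{q_n}\le M^{5/12}\sum_nq_n\le M^{5/12}$.
3. Pairs with $\delta_n\ge\log M$ contribute at most $\sum_{n:\,\delta_n\ge\log M}\sqrt{q_n}\le\sqrt{M/\log M}$, by Cauchy–Schwarz.
4. For the pairs with $\delta_n<\log M$ and $\delta_m>M^{1/4}$, let $\phi_n\le1$ be their total weight in row $n$, and let $\Phi=\sum_n\phi_n$. They contribute at most $\sum_n\phi_n\sqrt{q_n}\le\sqrt\Phi$.

It remains to show that $\Phi=O(M/\log\log M)$. Put $f_n=\log(1+\log\delta_n)$ and $\rho_{n,m}=\sqrt{\delta_n}/\delta_m$. By Cauchy–Schwarz,

$$\sum_nw_{n,m}\rho_{n,m}=\sum_n\sqrt{p_{n,m}}\sqrt{q_n\delta_n}\le1.$$

Since $\log\delta_n\le2\log\delta_m+2\rho_{n,m}$ and $\delta_m\ge1$, we have

$$1+\log\delta_n\le(2+2\rho_{n,m})(1+\log\delta_m).$$

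Thus $(f_n-f_m)_+\le\log2+\rho_{n,m}$. Double stochasticity gives $\sum_{n,m}w_{n,m}(f_n-f_m)=0$, so

$$\sum_{n,m}w_{n,m}(f_m-f_n)_+=\sum_{n,m}w_{n,m}(f_n-f_m)_+\le2M.$$

For large $M$, each pair in the fourth group has

$$f_m-f_n\ge\log(1+\tfrac14\log M)-\log(1+\log\log M)\ge\tfrac12\log\log M.$$

Hence $\Phi\le4M/\log\log M$, as required.

**Symmetric Weights.** Let $\beta=M^{1/7}$. We again cover the pairs by four groups.

1. If $q_n\le\beta q_m$, the pair contributes at most $\beta q_m\delta_mp_{n,m}$. Summing over $n$ and then $m$ gives at most $\beta$.
2. If $q_m\delta_n\le\beta q_n\delta_m$, symmetry gives $w_{n,m}^2/\delta_m=(q_m\delta_n^2/\delta_m)\,p_{m,n}\le\beta q_n\delta_np_{m,n}$. Summing over $m$ and then $n$ gives at most $\beta$.
3. Pairs with $q_n\delta_m\le\beta^{-6}$ contribute at most $M\beta^{-6}=\beta$.
4. For any other pair, the failure of the first two conditions gives $\delta_n>\beta^2\delta_m$. The failure of the third gives $\sqrt{q_n}<\beta^3q_n\sqrt{\delta_m}\le\beta^3q_n\delta_m<\beta q_n\delta_n$. By (6), these pairs contribute at most $\beta\sum_{n,m}w_{n,m}q_n\delta_n=\beta$.

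Therefore $h\le4M^{1/7}$. ∎

### 4.3 Proof of Theorem 4

The next lemma bounds the regret of all plays in a block, including those made while waiting. It is proved in Appendix D.

**Lemma 8.** *Suppose that, at the start of $\mathrm{Block}(t,v)$, there are $\lambda>0$ and $\xi_m\ge0$ such that, for all $k,m$,*

$$v_{k,m}\ge\tilde\Delta_{k,m}^2/\lambda,\qquad\Delta_{k,m}\le2\kappa_{k,m}+\xi_m,\qquad\kappa_{k,m}\le2\Delta_{k,m}+\xi_m.$$

*Then the gaps of all plays in the block sum to at most $24\lambda c^*+8MK+5Kt\sum_m\xi_m$.*

In $\mathrm{PE}(H)$, let $\mathcal E$ be the event that $|Y_{k,m}-\mu'_{k,m}|\le r_{m,j}$ for every completed block $j$ and every pair $(k,m)$ active in it. These estimates have variance proxy $2\nu_m^2/2^j$. By (2) and a union bound,

$$\mathbb P(\text{not }\mathcal E)\le2MKHe^{-\ell}=(2MKH)^{-2}.\tag{7}$$

The following properties are proved in Appendix E.

**Lemma 9.** *On $\mathcal E$, the following hold after the update that ends block $j-1$, for each $j\ge1$.*

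*(i) If $A_m\ne\emptyset$, then $k_m^*\in A_m$. Otherwise $\hat k_m=k_m^*$.*

*(ii) Every eliminated arm satisfies $\frac12\kappa_{k,m}\le\Delta_{k,m}\le\frac32\kappa_{k,m}$.*

*(iii) Every $k\in A_m$ satisfies $\tilde\Delta_{k,m}^2\le288\,\ell\,\nu_m^2/2^j$.*

**Regret of Paced Elimination.** Bounding the price errors by the confidence radii would multiply $h^*$ by a logarithm of the horizon. We use the realized errors instead.

For $j\ge1$, let $e_{m,j}$ be the largest value of $|Y_{k,m}-\mu'_{k,m}|$ among the arms active for $m$ in block $j-1$. Set it to zero if there are none, or if that block was not completed. Define

$$\xi_{m,j}=2e_{m,j}\mathbf 1\{e_{m,j}\ge\delta_m/4\}.$$

We claim that, on $\mathcal E$, Lemma 8 applies to block $j$ with $\lambda=288\ell$ and $\xi_m=\xi_{m,j}$. The condition on $v$ is Lemma 9(iii). For arms inactive in block $j-1$, the price conditions follow from Lemma 9(i) and (ii).

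For arms active in block $j-1$, the optimal arm was also active, so $|\kappa_{k,m}-\Delta_{k,m}|\le2e_{m,j}$. This suffices if $e_{m,j}\ge\delta_m/4$. Otherwise the leader is optimal, and each of the other arms has $|\kappa_{k,m}-\Delta_{k,m}|\le\Delta_{k,m}/2$. This proves the claim.

We now bound the expectation of $\xi_{m,j}$, without conditioning on $\mathcal E$. We have $\xi_{m,j}\le2\min\{e_{m,j},16e_{m,j}^3/\delta_m^2\}$. Put $y_j=\nu_m\sqrt{\log K}/(\delta_m2^{j/2})$. Applying (2) conditionally on the history before block $j-1$ gives

$$\sum_{j\ge1}2^j\,\mathbb E\xi_{m,j}\le C\,\frac{\nu_m^2\log K}{\delta_m}\sum_{j\ge1}\min\{y_j^{-1},y_j\}\le C\,\frac{\nu_m^2\log K}{\delta_m},$$

where the last step uses that $(y_j)$ is geometric with ratio $2^{-1/2}$.

There are at most $1+\log_2H$ blocks, and block $0$ costs at most $MK$. On $\mathcal E$ there is no regret after all active sets are empty. By (7), the complement of $\mathcal E$ contributes at most $MH(2MKH)^{-2}\le1$. Summing the bounds of Lemma 8 proves part (a).

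**Regret in Initial Exploration.** For part (b), the assumption on $T$ gives $(MK/\Delta_{\min})^{30}\le H\le T$. By part (a), this phase costs at most

$$C\big[c^*\log T+MK\sqrt{\log T}+h^*K\log K\big].$$

From now on, $\mathcal E$ refers to this phase. On $\mathcal E$, Lemma 9(iii) shows that a block with an active pair has $2^j\le288\ell/\Delta_{\min}^2$. Since $\ell\le9\log H\le9\sqrt H$ and $MK/\Delta_{\min}\ge2$, the total length of all such blocks is at most

$$\frac{576K\ell}{\Delta_{\min}^2}\le\frac{5184K}{\Delta_{\min}^2}\sqrt H\le\Big(\frac{MK}{\Delta_{\min}}\Big)^{15}\sqrt H\le H.$$

Hence, on $\mathcal E$, the phase ends with all active sets empty and all leaders optimal.

**Regret in Guided Exploration.** On $\mathcal E$, Lemma 9 gives $g_{k,m}\ge\frac23\tilde\Delta_{k,m}$. Lemma 8 applies with $\lambda=9L/4$ and $\xi_m=0$, so the block costs at most $54Lc^*+8MK$.

Whether or not $\mathcal E$ holds, an eliminated arm has a price larger than $4r_{m,j}\ge1/\sqrt{MH}$. Thus $t\le2LMH$ whenever the block is run. By (7), the complement of $\mathcal E$ contributes at most

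$$MK\cdot2LMH\cdot(2MKH)^{-2}\le L\le2Lc^*.$$

Since $L\le C\log T$, the phase costs at most $C(c^*\log T+MK)$.

**Regret in Exploitation/Switch.** The estimates of the guided block have variance proxy at most $2g_{k,m}^2/L$. Let $\mathcal B$ be the event that, if this block is completed, all its estimates satisfy $|Y_{k,m}-\mu'_{k,m}|\le g_{k,m}/8$. By (2),

$$\mathbb P(\text{not }\mathcal B)\le2MKe^{-L/256}=1/T.$$

On $\mathcal B$, the difference $Y_{\hat k_m,m}-Y_{k,m}$ is within $g_{k,m}/4$ of $\mu'_{\hat k_m,m}-\mu'_{k,m}$. If the test passes on $\mathcal B$, every leader is therefore optimal. So exploitation costs at most $MT\cdot T^{-1}=M$.

On $\mathcal E\cap\mathcal B$, the true difference is at least $g_{k,m}/2$, and the test passes. The probability of switching is thus at most $2/H\le2/\log T$. The run after a switch uses fresh samples, so by part (a) it contributes at most $C(c^*\log T+MK+h^*K\log K)$. Adding the three phases proves part (b). ∎

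## 5. Conclusion

The complexity $c^*$ measures the cost of collecting samples, and $h^*$ measures the cost of waiting for them. For a fixed number of arms, we determined the largest ratio between the two for general, doubly stochastic and symmetric weights, and showed that no algorithm avoids it. This gives the order of the logarithm of the optimal burn-in in each class.

We have not determined the optimal dependence on $K$, nor whether the quasi-polynomial dependence on $1/\Delta_{\min}$ can be removed. We also did not optimize communication. Under the condition of Theorem 4(b), PExp² uses $O(\sqrt{\log T})$ rounds in expectation, whereas CExp² uses two asymptotically.

## References

P. Assouad. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris*, 1983.

P. Auer and R. Ortner. UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem. *Periodica Mathematica Hungarica*, 2010.

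M. Blanchard and V. Goyal. Collaborative min-max regret in grouped multi-armed bandits. arXiv:2506.10313, 2025.

A. Garivier, P. Ménard and G. Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research*, 2019.

C. Jung, S. Kannan and N. Lutz. Quantifying the burden of exploration and the unfairness of free riding. *SODA*, 2020. arXiv:1810.08743.

C. Réda, S. Vakili and E. Kaufmann. Near-optimal collaborative learning in bandits. *NeurIPS*, 2022. arXiv:2206.00121.

C. Shi, C. Shen and J. Yang. Federated multi-armed bandits with personalization. *AISTATS*, 2021. arXiv:2102.13101.

A. Shidani and S. Vakili. Optimal regret bounds for collaborative learning in bandits. *ALT*, 2024. arXiv:2312.09674.

A. Wagenmaker and D. J. Foster. Instance-optimality in interactive decision making: Toward a non-asymptotic theory. *COLT*, 2023.

## Appendix A. Other related work

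It is known that asymptotic regret bounds can misdescribe finite horizons. Garivier et al. (2019) exhibit an initial linear regime in single-agent bandits. Wagenmaker and Foster (2023) study when the asymptotic constant can be attained in finite time in general decision problems. Our results concern a mechanism specific to collaboration and its dependence on the structure of $W$.

Jung et al. (2020) show that an agent who observes an exploring agent can have regret bounded independently of $T$. Our example for general weights can be viewed as adding up this cost over many such free riders.

Blanchard and Goyal (2025) study groups that share reward distributions but have different arm sets. Their algorithm also combines estimated gaps with a limit of one play per step in an allocation program. Our elimination scheme follows Auer and Ortner (2010) and Réda et al. (2022). Guided exploration followed by a test and a fallback policy is due to Shidani and Vakili (2024).

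## Appendix B. Proof of Lemma 1

Let $q$ be feasible in (1), with value $V$. The entries $q_{k_n^*,n}$ do not appear in (1), so we may reset them to $\max_{k\ne k_n^*}q_{k,n}$. Since $\tilde\Delta_{k_n^*,n}=\delta_n$, we then have $\sum_{k,n}q_{k,n}\tilde\Delta_{k,n}\le2V$.

Fix $k$ and $m$. At least two arms $k'$ have $\tilde\Delta_{k',m}=\delta_m$, so we can choose one with $k'\ne k$. If $k_n^*=k$, then $q_{k,n}\ge q_{k',n}$. Hence

$$\sum_{n:\,k_n^*=k}\frac{w_{n,m}^2}{q_{k,n}}\le\sum_{n:\,k_n^*\ne k'}\frac{w_{n,m}^2}{q_{k',n}}\le\frac{\delta_m^2}{2}.$$

Adding the constraint for $(k,m)$ gives $\sum_nw_{n,m}^2/q_{k,n}\le\tilde\Delta_{k,m}^2$.

For a pair with $\tilde\Delta_{k,m}=\Delta_{\min}$, Cauchy–Schwarz now gives $1\le\Delta_{\min}^2\sum_nq_{k,n}\le2V\Delta_{\min}$. Thus $c^*\ge1/(2\Delta_{\min})>0$. Choosing $q$ with $V\le\frac32c^*$ gives the required $q^*$. ∎

## Appendix C. Proof of Lemma 7

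Fix $m\in F$ and one of its pairs of instances. Each agent draws one sample per step, so each step adds at most $(2b)^2/2=2b^2$ to the Kullback–Leibler divergence between the two laws of the joint history.

If $t-1\le1/(4b^2)$, the divergence before step $t$ is at most $\frac12$. By Pinsker's inequality, the total variation distance is at most $\frac12$. Since the optimal arms differ, the two probabilities that agent $m$ plays a suboptimal arm at step $t$ sum to at least $\frac12$.

At least $1/(4b^2)$ steps $t\in[T]$ satisfy this condition. The regret of agent $m$, averaged over the pair, is therefore at least $\Delta/(16b^2)$. Average over the pairs and sum over $m\in F$. ∎

## Appendix D. Proof of Lemma 8

Let $z^\circ_{k,n}=\min\{t,1+\lambda q^*_{k,n}\}$. Then $1/z^\circ_{k,n}\le1/t+1/(\lambda q^*_{k,n})$, so $z^\circ$ is feasible in (3) by Lemma 1. Let $z$ be the solution used in the block.

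Each agent makes at most $Kt$ plays, and its leader has price zero. Since $\lceil z_{k,n}\rceil\le2z_{k,n}$, the gaps of all plays sum to at most

$$\begin{aligned}2\sum_{k,n}\kappa_{k,n}\lceil z_{k,n}\rceil+Kt\sum_n\xi_n&\le4\sum_{k,n}\kappa_{k,n}z^\circ_{k,n}+Kt\sum_n\xi_n\\&\le8\sum_{k,n}\Delta_{k,n}z^\circ_{k,n}+5Kt\sum_n\xi_n.\end{aligned}$$

Finally, $\sum_{k,n}\Delta_{k,n}z^\circ_{k,n}\le MK+3\lambda c^*$ by Lemma 1. ∎

## Appendix E. Proof of Lemma 9

We use induction over the blocks. Suppose that $k_m^*$ is active in block $j-1$, and write $r=r_{m,j-1}$. On $\mathcal E$, the largest active estimate is within $r$ of $\mu'_{k_m^*,m}$. Every active arm thus receives a price with $|\kappa_{k,m}-\Delta_{k,m}|\le2r$.

In particular, the optimal arm is not eliminated. Neither is the leader, so the two coincide if only one arm remains. This proves (i).

An arm eliminated at this update has $2r<\kappa_{k,m}/2$, and its price never changes again. This proves (ii).

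An arm that stays active has $\Delta_{k,m}\le6r$. A nonempty active set contains a suboptimal arm, so also $\delta_m\le6r$. Hence $\tilde\Delta_{k,m}^2\le36r^2=288\,\ell\,\nu_m^2/2^j$, which is (iii). ∎
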